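# A Fast Combinatorial $(1+1/e)$-Approximation Algorithm for Maximum Stable Matching with One-Sided Ties and Incomplete Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximum weakly stable matching when lists are incomplete and only one side has ties. The best published approximation ratio, $1+1/e$, is obtained by solving a linear program, and the best ratio known in linear time is $13/9$. For every $\varepsilon\in(0,1/2]$, we give a deterministic $(1+1/e+\varepsilon)$-approximation algorithm that runs in $O(m/\varepsilon)$ time, where $m$ is the number of acceptable pairs. A refinement attains the ratio $1+1/e$ itself in $O(mL^{2/3}\log^2 m)$ time, where $L$ is the length of the longest tie. Both algorithms are combinatorial and solve no linear program. They divide each man into particles with fixed priorities and run deferred acceptance on the particles.

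## 1 Introduction

In the stable matching model of Gale and Shapley [8], men and women rank one another, and we look for a matching that no man and woman would both like to abandon for each other. In applications, an agent may find some partners unacceptable and be indifferent between others. A weakly stable matching can still be found by breaking the ties arbitrarily. Its size depends on the tie-breaking, however, and maximizing the size is NP-hard even if only the women have ties [19]. In this one-sided case, constant ratios below $\frac{21}{19}$ ($\approx1.1053$) are NP-hard to achieve, and constant ratios below $\frac54$ are UG-hard [10].

Algorithms for one-sided ties have followed two lines. The first is combinatorial. Király [14] obtained the ratio $\frac32$ by promoting each man who exhausts his list. Huang and Kavitha [11] let each man make two proposals at once and obtained $\frac{22}{15}$ ($\approx1.4667$) in linear time. Bauckholt et al. [2] showed that the exact ratio of that algorithm is $\frac{13}9$ ($\approx1.4444$).

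The second line solves a linear programming relaxation and derives tie-breaking priorities from its solution. In this way Iwama et al. [12] obtained $\frac{25}{17}$ ($\approx1.4706$), and Dean and Jalasutram [4] obtained $\frac{19}{13}$ ($\approx1.4615$). Lam and Plaxton reached $\ln4$ ($\approx1.3863$) [16], then $1+\frac1e$ ($\approx1.3679$) [17], and finally $1+(1-\frac1L)^L$ for ties of length at most $L$ [18]. The last two ratios equal the corresponding integrality gaps. The relaxation has a variable and a stability constraint for each of the $m$ acceptable pairs.

In this paper we close the gap between the two lines. For one-sided ties of length at most $L$, where $L\ge2$, and for $0<\varepsilon\le\frac12$, we give deterministic combinatorial algorithms with the following guarantees.

- Ratio $1+(1-\frac1L)^L+\varepsilon$, which is below $1+\frac1e+\varepsilon$, in $O(m/\varepsilon)$ time (Theorem 9). The running time does not depend on $L$. Already $\varepsilon=\frac1{64}$ gives a linear-time algorithm with ratio below $\ln4$.
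- The same ratio in $O(m\varepsilon^{-2/3}\log^2(m/\varepsilon))$ time (Theorem 10).
- Ratio $1+\frac1e$ in $O(m\cdot\min\{L,\,L^{2/3}\log^2m\})$ time (Theorem 11).

Relative to [17, 18], the improvement lies in the running time and the removal of linear programming. We do not lower the constant $1+\frac1e$. Among linear-time algorithms, we improve the ratio from $\frac{13}9$ to $1+\frac1e+\varepsilon$.

Our first algorithm spreads each man uniformly over the priorities in $(0,1]$ and rounds the priorities to a grid. The rounding matters only near the priority at which each woman stops rejecting. Our second algorithm estimates these priorities in one run and refines the grid around them for another. Deferred acceptance is sensitive to small changes, so the estimates may be far off. We prove that unless one of the two runs already yields a large matching, the estimates that enter the analysis are accurate on average.

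We borrow several ideas. Promotion is due to Király [14], and we encode it by parallel edges as in Yokoi [21]. Multiple proposals followed by rounding appear in [11] and in Koenemann et al. [15]. Cutoffs are a standard description of markets with a continuum of agents [1]. When each woman's list is a single tie, our process before promotion is essentially the probabilistic serial rule. Our geometric weights are related to the $1-\frac1e$ bounds for that rule [3] and for online matching [13].

## 2 Stable Matching with One-Sided Ties and Incomplete Lists

### 2.1 The Model

An instance consists of a set $I$ of men, a set $J$ of women, and a set $E\subseteq I\times J$ of $m$ acceptable pairs. We assume that $m\ge2$ and that every agent belongs to an acceptable pair. Each man $i$ has a strict order $>_i$ on his acceptable women. Each woman $j$ has a weak order $\ge_j$ on her acceptable men, whose indifference classes are her *ties*. We fix an integer $L\ge2$ that bounds the length of every tie, and put
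$$\rho=1-1/L,\qquad \gamma=\rho^L\in[1/4,\,1/e).$$

We write $\mu(i)$ and $\mu(j)$ for partners in a matching $\mu\subseteq E$. A pair $(i,j)\in E$ *blocks* $\mu$ if each of $i$ and $j$ is unmatched or strictly prefers the other to his or her partner. A matching is *weakly stable* if no pair blocks it. The problem is to find a weakly stable matching of maximum size.

Running times refer to a RAM with words of $O(\log(m/\varepsilon))$ bits, with the lists given in order of preference.

### 2.2 Internally Stable Matchings

A matching is *internally stable* if no pair of two matched agents blocks it; compare Tan [20]. The following standard fact lets us work with this weaker notion. It is proved in Appendix A.1.

**Lemma 1.** *Given an internally stable matching $\nu$, a weakly stable matching of size at least $|\nu|$ can be found in $O(m)$ time.*

The model of [16] also lets a woman be indifferent between some men and being unmatched. We treat those men as her last tie. A weakly stable matching in our sense is then weakly stable in theirs, and a weakly stable matching in their sense is internally stable in ours. By Lemma 1 the two optima agree, so our results hold in that model too.

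## 3 The Algorithm

### 3.1 Deferred Acceptance with Particles

Each pair $(i,j)\in E$ gives two *bids* from $i$ to $j$, one *ordinary* and one *promoted*. The bid list of a man consists of his ordinary bids in order of preference, followed by his promoted bids in order of preference.

A woman arranges her bids in *tiers*. Each of her ties gives a tier of ordinary bids and, immediately above it, a tier of promoted bids. The tiers of a better tie lie above those of a worse tie. Thus a tier contains at most $L$ bids.

Man $i$ consists of the *particles* $(i,t)$ for $t\in(0,1]$, of total measure $1$. We call $t$ the *priority* of the particle. A *cutoff vector* $r$ assigns a number $r_f\ge0$ to each bid $f$. Under $r$, particle $(i,t)$ *occupies* the first bid $f$ on the list of $i$ with $r_f<t$. If there is no such bid, the particle is *unplaced*.

The *load* $y_r(j)$ is the measure of the particles that occupy bids to woman $j$. We write $|y_r|=\sum_j y_r(j)$, and call $j$ *full* if $y_r(j)=1$.

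A *grid* specifies, for each tier, a partition of $(0,1]$ into intervals $(a,b]$ called *bands*. A woman compares particles first by tier and then by band, preferring higher bands.

A cutoff vector $r$ is an *equilibrium* for a grid if each woman $j$ has a *marginal tier* and numbers $a_j\le b_j$ that satisfy the following conditions.

- **(E1)** $y_r(j)\le1$.
- **(E2)** Her cutoffs equal $1$ below the marginal tier, equal $0$ above it, and lie in $[a_j,b_j]$ within it.
- **(E3)** If she is full, then $(a_j,b_j]$ is a band of the marginal tier. Otherwise the marginal tier is her lowest tier and $a_j=b_j=0$.

In particular, all cutoffs of a woman who is not full are $0$.

**Lemma 2.** *Let $Q\ge2$ be a power of two, and let $r$ be an equilibrium whose cutoffs are multiples of $1/Q$. Then a weakly stable matching of size at least $|y_r|$ can be found in $O(m\log Q)$ time.*

*Proof.* Let $y_{ij}$ be the measure of the particles of $i$ that occupy bids to $j$. Form a bipartite multigraph in which $(i,j)$ has multiplicity $Qy_{ij}$. It has $Q|y_r|$ edges and maximum degree at most $Q$.

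We halve this multigraph by an Euler partition [7]. Give each of two halves $\lfloor Qy_{ij}/2\rfloor$ copies of $(i,j)$. Split the leftover edges into closed and open trails, so that each vertex is an end of at most one open trail, and give the edges of each trail alternately to the two halves. Closed trails have even length, so both halves have maximum degree at most $Q/2$. Keep the larger half. After $\log_2Q$ such steps, each taking $O(m)$ time, we have a matching $\nu$ in the support of $y$ with $|\nu|\ge|y_r|$.

By Lemma 1, it remains to show that $\nu$ is internally stable. Let $i$ and $j$ be matched in $\nu$, with $j>_i\nu(i)$. Some particle of $i$ has passed his ordinary bid to $j$. That bid therefore has a positive cutoff, and it lies in or below the marginal tier of $j$. Some bid from $\nu(j)$ to $j$ is occupied. That bid has a cutoff below $1$, and it lies in or above the marginal tier. Hence $\nu(j)\ge_j i$. ∎

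### 3.2 The Implementation

In the *uniform grid of order $K$*, every tier has $K$ bands of width $1/K$. For this grid, ordinary deferred acceptance finds an equilibrium. For other grids we use a reduction to the stable allocation problem. The next two lemmas are proved in Appendix A.2.

**Lemma 3.** *An equilibrium for the uniform grid of order $K$, with cutoffs that are multiples of $1/K$, can be found in $O(Km)$ time.*

**Lemma 4.** *Consider a grid with at most $H$ bands per tier, all of whose endpoints are multiples of $1/Q$. An equilibrium with cutoffs that are multiples of $1/Q$ can be found with $O(Hm\log(Hm))$ operations on words of $O(\log(Qm))$ bits.*

**Algorithm 1**

1. Let $K$ be the least power of two with $K\ge1/\varepsilon$.
2. Compute an equilibrium $r$ for the uniform grid of order $K$.
3. Return the matching obtained from $r$ by Lemma 2.

**Algorithm 2**

1. Let $k$ be the least power of two with $k^3\ge50/\varepsilon$, and let $\sigma=1/k$.
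2. Compute an equilibrium $r$ for the uniform grid of order $k^2$.
3. Give each tier of each woman $j$ an *anchor* $\alpha$. The anchor is $1$ below her marginal tier, $a_j$ in it, and $0$ above it.
4. In each tier, start from the uniform grid of order $k^2$ and repeatedly halve any band $B$ whose width exceeds $\sigma^2\max\{\sigma,\operatorname{dist}(\alpha,B)\}$.
5. Compute an equilibrium $r'$ for the resulting grid by Lemma 4.
6. Apply Lemma 2 to $r$ and to $r'$, and return the larger matching.

**Lemma 5.** *Algorithm 1 runs in $O(m/\varepsilon)$ time, and Algorithm 2 runs in $O(m\varepsilon^{-2/3}\log^2(m/\varepsilon))$ time. Both return weakly stable matchings.*

*Proof.* The claims for Algorithm 1 follow from Lemmas 2 and 3.

In step 4 of Algorithm 2, all widths are powers of two, and only widths above $\sigma^3$ are halved. Hence every endpoint is a multiple of $1/k^3$, and at most $\log_2k$ different widths are halved. A band of width $w$ is halved only if its distance from the anchor is less than $k^2w$. A tier has at most $2k^2+2$ such bands of each width. Each tier therefore ends with $O(k^2\log k)$ bands. Since $k=O(\varepsilon^{-1/3})$, Lemmas 2, 3 and 4 give the claims. ∎

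## 4 The Analysis

Fix a maximum weakly stable matching $\mu^*$. Let $n=|\mu^*|$, and let $J^*$ be the set of women matched in $\mu^*$. For $j\in J^*$, let $f_j$ be the ordinary bid from $\mu^*(j)$ to $j$.

Under any cutoff vector $r$, call the particle $(\mu^*(j),t)$ *high* if $t>r_{f_j}$. We use the stability of $\mu^*$ through the following observation.

> **(H)** Every high particle occupies a bid to some woman $j'\in J^*$, in a tier no higher than that of $f_{j'}$.

Indeed, a high particle of man $i$ occupies an ordinary bid to a woman $j'\ge_i\mu^*(i)$. Either $j'=\mu^*(i)$, or the fact that $(i,j')$ does not block $\mu^*$ gives $j'\in J^*$ and $\mu^*(j')\ge_{j'}i$.

For an equilibrium $r$, define the *level* of $j\in J^*$ as $\ell_j=r_{f_j}$. Let $\delta_j=b_j-a_j$ if $f_j$ lies in the marginal tier of $j$, and let $\delta_j=0$ otherwise. Put
$$S=\sum_{j\in J^*}(1-\ell_j),\qquad D=\sum_{j\in J^*}\bigl(1-y_r(j)\bigr),\qquad \Delta=\sum_{j\in J^*}\delta_j .$$
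Here $S$ is the measure of the high particles, $D$ is the unused capacity in $J^*$, and $\Delta$ accounts for the coarseness of the grid. The definition of $D$ gives
$$n\le|y_r|+D.\tag{1}$$

Call $j\in J^*$ *open* if $f_j$ lies in or above her marginal tier. Every woman of $J^*$ who is not full is open. If $j$ is open, then the promoted bid from $\mu^*(j)$ to $j$ has cutoff $0$.

### 4.1 Counting the High Particles

In Lemma 6 we bound $S$ from both sides. In Lemma 7 we combine the two bounds.

**Lemma 6.** *Every equilibrium $r$ satisfies the following inequalities.*

1. $S\le|y_r|-D$.
2. $\gamma S\ge(1-\gamma)D-\Delta$.

*Proof.* (1) Let $N$ be the number of open women. An occupied bid lies in or above the marginal tier, so by (H) every high particle is at an open woman. The open women have total load $N-D$, and hence $S\le N-D$. If $j$ is open, then all particles of $\mu^*(j)$ are placed. Hence $N\le|y_r|$.

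(2) For $t\ge0$ and $a\ge0$, let
$$w(t)=\rho^{\lfloor Lt\rfloor},\qquad W(a)=\int_a^\infty w(t)\,dt .$$
Then $W(0)=1$, $W(1)=\gamma$, and $W$ is $1$-Lipschitz. Also $W(a+1/L)=\rho W(a)$, and so
$$L\int_a^{a+1/L}w(t)\,dt=W(a).\tag{2}$$

Give a particle of priority $t$ the weight $w(t)-\gamma$. This function is non-increasing, and it is non-negative on $[0,1+1/L)$. The high particles have total weight
$$\sum_{j\in J^*}\int_{\ell_j}^1\bigl(w(t)-\gamma\bigr)\,dt=\sum_{j\in J^*}\bigl(W(\ell_j)-\gamma\bigr)-\gamma S.\tag{3}$$
We claim that the high particles at a woman $j\in J^*$ have total weight at most
$$W(\ell_j)-\gamma-(1-\gamma)\bigl(1-y_r(j)\bigr)+\delta_j.\tag{4}$$
There are three cases.

Case 1: $\ell_j=0$. Then (4) equals $(1-\gamma)y_r(j)+\delta_j$, and every particle has weight at most $1-\gamma$.

Case 2: $f_j$ lies below the marginal tier. Then $j$ is full and $\ell_j=1$, so (4) equals $0$. By (H), no high particle is at $j$.

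Case 3: $\ell_j>0$ and $f_j$ lies in the marginal tier. Then $j$ is full. By (H), the high particles at $j$ occupy bids in the marginal tier. They therefore belong to at most $L$ men, have priorities above $a_j$, and have total measure at most $1$. Their weight is at most that of $L$ copies of the interval $(a_j,a_j+1/L)$. By (2), this is
$$W(a_j)-\gamma\le W(\ell_j)-\gamma+\delta_j .$$

This proves the claim. By (H), the quantity (3) is at most the sum of (4) over $J^*$. Hence $-\gamma S\le-(1-\gamma)D+\Delta$. ∎

**Lemma 7.** *Every equilibrium $r$ satisfies $n\le(1+\gamma)|y_r|+\Delta$.*

*Proof.* Lemma 6 gives $(1-\gamma)D-\Delta\le\gamma|y_r|-\gamma D$. Thus $D\le\gamma|y_r|+\Delta$, and the claim follows from (1). ∎

### 4.2 Comparing Two Equilibria

We now show that two equilibria of small total load have nearly the same levels. The idea is to give each particle the better of its two positions, as in the lattice operation on stable matchings [9], and to count the high particles again. A woman whose two marginal bands overlap may become overloaded in this process. We shift one of the cutoff vectors so that such women are rare.

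**Lemma 8.** *Let $0<\sigma\le1/2$, and let $r$ and $r'$ be equilibria for two grids whose bands have width at most $\sigma^2$. Let $\ell_j$ and $\ell'_j$ be their levels. If $(1+\gamma)|y_r|\le n$, then*
$$\sum_{j\in J^*}\max\{\ell_j-\ell'_j,\,0\}\le12\sigma n .$$

*Proof.* Unprimed quantities refer to $r$, and primed quantities refer to $r'$.

*Choosing the shift.* For $s\in[0,\sigma]$, call a woman $j$ *critical* if she is full under $r$, has the same marginal tier in both equilibria, and satisfies
$$a_j-b'_j<s<b_j-a'_j .$$
This interval has length at most $2\sigma^2$, and at most $|y_r|\le n$ women are full under $r$. By averaging over $s$, we can fix $s\in[0,\sigma]$ for which at most $2\sigma n$ women are critical. Define
$$r''_f=r'_f+s,\qquad q_f=\min\{r_f,r''_f\}.$$

Under $r''$, particles with $t\le s$ are unplaced, and a particle $(i,t)$ with $t>s$ has the position that $(i,t-s)$ has under $r'$. So all loads under $r''$ are at most $1$.

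Suppose that $(i,t)$ occupies $f$ under $q$. It passes all earlier bids under both $r$ and $r''$. It therefore occupies $f$ under $r$ if $r_f<t$, and under $r''$ if $r''_f<t$. At least one of these two inequalities holds.

*Bounding the added load.* We claim that
$$X:=\sum_{j\in J}\max\{y_q(j)-y_r(j),\,0\}\le4\sigma n.\tag{5}$$

If a particle $(i,t)$ with $t\le s$ is placed under $q$, then it is placed under $r$, and so are all particles of $i$ with higher priority. Such a man contributes at least $1-s\ge1/2$ to $|y_r|$. Hence the particles with $t\le s$ that are placed under $q$ have total measure at most $2\sigma n$.

If $j$ is not full under $r$, then her cutoffs in $r$ are $0$, and so $y_q(j)\le y_r(j)$. Now let $j$ be full under $r$, and consider the particles with $t>s$ that are at $j$ under $q$.

Case 1: her marginal tier is lower in $r$ than in $r'$, or the two tiers agree and $b_j\le a'_j+s$. Then $r_f\le r''_f$ for all her bids. The particles are at $j$ under $r$, and their measure is at most $1$.

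Case 2: her marginal tier is higher in $r$ than in $r'$, or the two tiers agree and $b'_j+s\le a_j$. Then each of her bids satisfies $r_f=1$ or $r''_f\le\max\{r_f,s\}$. The particles are at $j$ under $r''$, and their measure is at most $1$.

Case 3: $j$ is critical. Each of the particles is at $j$ under $r$ or under $r''$, so their measure is at most $2$.

There are at most $2\sigma n$ critical women, and (5) follows.

*Counting the high particles.* Let $O$ be the set of women who are open in $r$ or in $r'$. Let $S_q=\sum_{j\in J^*}(1-q_{f_j})$ be the measure of the high particles under $q$. A bid $f$ that is occupied under $q$ has $r_f<1$ or $r'_f<1$. By (H), every high particle under $q$ is therefore at a woman of $O$. The women of $J^*\setminus O$ are full under $r$, so
$$S_q\le\sum_{j\in O}y_q(j)\le|O|-D+X .$$
For $j\in O$, the promoted bid from $\mu^*(j)$ to $j$ has cutoff at most $s$ in $q$. Hence $(1-s)|O|\le|y_q|\le|y_r|+X$. Since $|O|\le n$, inequality (5) gives
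$$S_q\le|y_r|-D+2X+\sigma n\le|y_r|-D+9\sigma n.\tag{6}$$

On the other hand, (1) and the hypothesis give $D\ge\gamma|y_r|$. Also $\Delta/\gamma\le4\sigma^2n\le2\sigma n$. Part 2 of Lemma 6 now yields
$$S\ge D/\gamma-D-\Delta/\gamma\ge|y_r|-D-2\sigma n.\tag{7}$$
By (6) and (7),
$$\sum_{j\in J^*}\max\{\ell_j-\ell'_j-s,\,0\}=S_q-S\le11\sigma n .$$
Removing $s$ from the $n$ terms increases the sum by at most $\sigma n$. ∎

### 4.3 Approximation Ratio

In the following theorems, only the women have ties, every tie has length at most $L$ for an integer $L\ge2$, and $0<\varepsilon\le1/2$.

**Theorem 9.** *Algorithm 1 is a deterministic $\bigl(1+(1-\frac1L)^L+\varepsilon\bigr)$-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists, and it runs in $O(m/\varepsilon)$ time. In particular, its ratio is at most $1+\frac1e+\varepsilon$ for ties of any length.*

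*Proof.* We have $\delta_j\le1/K$ if $j$ is full, and $\delta_j=0$ otherwise. Hence $\Delta\le\varepsilon|y_r|$, and Lemma 7 gives $n\le(1+\gamma+\varepsilon)|y_r|$. Lemmas 2 and 5 complete the proof. ∎

**Theorem 10.** *Algorithm 2 is a deterministic $\bigl(1+(1-\frac1L)^L+\varepsilon\bigr)$-approximation algorithm for the same problem, and it runs in $O(m\varepsilon^{-2/3}\log^2(m/\varepsilon))$ time.*

*Proof.* Lemma 5 gives the running time. Let $\mu$ be the output, so that $|\mu|\ge\max\{|y_r|,|y_{r'}|\}$. We may assume that $(1+\gamma)|\mu|\le n$. Then Lemma 8 applies to $r$ and $r'$ in both orders, and gives
$$\sum_{j\in J^*}|\ell_j-\ell'_j|\le24\sigma n .$$

Consider $j\in J^*$ with $\delta'_j>0$. Then $B=(a'_j,b'_j]$ is a band of the tier that contains $f_j$, and $\ell'_j\in[a'_j,b'_j]$. By (E2) for $r$, the anchor $\alpha$ of this tier satisfies $|\alpha-\ell_j|\le\sigma^2$. Hence $\operatorname{dist}(\alpha,B)\le\sigma^2+|\ell_j-\ell'_j|$, and step 4 of the algorithm ensures that
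$$\delta'_j\le\sigma^2\bigl(\sigma+|\ell_j-\ell'_j|\bigr).$$
Summing over $J^*$, we get $\Delta'\le25\sigma^3n$.

A weakly stable matching is maximal, so $n\le2|\mu|$. Lemma 7, applied to $r'$, now gives
$$n\le(1+\gamma+50\sigma^3)|\mu|\le(1+\gamma+\varepsilon)|\mu|.\qquad∎$$

**Theorem 11.** *Maximum stable matching with one-sided ties of length at most $L$ and incomplete lists has a deterministic combinatorial $(1+\frac1e)$-approximation algorithm that runs in $O(m\cdot\min\{L,\,L^{2/3}\log^2m\})$ time.*

*Proof.* We may take $L$ to be the larger of $2$ and the length of the longest tie, so that $L\le m$. We have
$$\gamma\le e^{-1-1/(2L)}\le\frac1e\Bigl(1-\frac1{4L}\Bigr)<\frac1e-\frac1{11L}.$$
Apply Theorem 9 or Theorem 10 with $\varepsilon=1/(11L)$, whichever has the smaller time bound. ∎

## A Omitted Proofs

### A.1 Internally Stable Matchings

*Proof of Lemma 1.* Break the ties so that each woman's partner in $\nu$ comes first in his tie. Let $\mu$ be the Gale–Shapley matching of the resulting strict instance. It is weakly stable in the original instance.

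Suppose that $|\mu|<|\nu|$. Then there is a path $i_0,j_1,i_1,\dots,i_{p-1},j_p$ whose ends are unmatched in $\mu$, with $(i_{h-1},j_h)\in\nu$ for $1\le h\le p$ and $(i_h,j_h)\in\mu$ for $1\le h<p$.

We show by induction that $i_{h-1}$ prefers $j_h$ to his situation in $\mu$. This holds for $h=1$. Suppose that it holds for some $h<p$. By the stability of $\mu$, woman $j_h$ ranks $i_h$ above $i_{h-1}$ after tie-breaking. Since $i_{h-1}$ comes first in his tie, we have $i_h>_{j_h}i_{h-1}$. Both $i_h$ and $j_h$ are matched in $\nu$, so internal stability gives $j_{h+1}>_{i_h}j_h$.

Hence $(i_{p-1},j_p)$ blocks $\mu$, a contradiction. ∎

### A.2 The Implementation

*Proof of Lemma 3.* Group the particles of man $i$ into *tokens* $(i,h)$ for $1\le h\le K$, one for each band. Each token proposes along the bid list of $i$. A woman holds at most $K$ tokens, and ranks them first by tier and then by $h$, preferring larger $h$. Once she holds $K$ tokens, she accepts a new one only if it ranks strictly above her worst, and she then rejects a worst token.

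There are at most $2Km$ proposals. Each woman keeps her tokens in buckets indexed by tier and $h$, and there are at most $2Km$ buckets in all. After she becomes full, her lowest nonempty bucket only moves upward. The total time is therefore $O(Km)$.

A woman who ends with fewer than $K$ tokens has rejected none, and we set her cutoffs to $0$. For any other woman, the worst token that she holds determines the marginal tier and a band $((h-1)/K,h/K]$. On the bid of man $i$ in this tier, set the cutoff to $h/K$ if token $(i,h)$ was rejected on that bid, and to $(h-1)/K$ otherwise. Set her other cutoffs as in (E2).

Every token that she rejected ranks no higher than her worst final token, and every token that she holds ranks no lower. Hence these cutoffs reproduce the final positions of all tokens, and (E1)–(E3) hold. ∎

For Lemma 4 we use the *stable allocation problem*. An instance has divisible jobs with sizes, machines with capacities, and strict preference lists on both sides. An acceptable job–machine pair blocks an allocation if both of the following hold:

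- part of the job is unassigned or is on a machine that the job ranks lower;
- the machine has spare capacity or holds part of a job that it ranks lower.

Dean and Munshi [5] compute the job-optimal allocation without blocking pairs in $O(M\log M)$ time, by a deterministic combinatorial algorithm, where $M$ is the number of acceptable pairs. This allocation is integral when the sizes and capacities are integral. Our reduction uses the vertex gadget from Fleiner's work on stable flows [6].

*Proof of Lemma 4.* Let $f^-$ and $f^+$ be the bids before and after $f$ on its man's list. We create the following jobs and machines.

- For each bid $f$, there is a job $u_f$ of size $1$. If $f^-$ exists, there is also a machine $U_f$ of capacity $1$.
- For each bid $f$ and each band $B$ of its tier, there is a job $v_{f,B}$ of size $|B|$ and a machine $V_{f,B}$ of capacity $|B|$.
- Each woman is a machine of capacity $1$.

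The preference lists are as follows, with nonexistent entries omitted.

- Job $u_f$ lists $U_f$, and then the machines $V_{f,B}$ from the lowest band to the highest.
- Job $v_{f,B}$ lists $V_{f,B}$, then the woman of $f$, and then $U_{f^+}$.
- Machine $U_f$ lists the jobs $v_{f^-,B}$ in any order, and then $u_f$.
- Machine $V_{f,B}$ lists $u_f$, and then $v_{f,B}$.
- A woman ranks her jobs $v_{f,B}$ by tier, then by band, and then arbitrarily.

There are $O(Hm)$ acceptable pairs. After scaling by $Q$, the algorithm of [5] gives a stable allocation in multiples of $1/Q$ within the stated time.

Let $R_f=1$ if $f$ is a first bid. Otherwise let $R_f$ be the total amount of the jobs $v_{f^-,B}$ on $U_f$. Stability has the following consequences, in order.

1. Job $u_f$ fills the rest of $U_f$, if that machine exists. In either case, an amount $R_f$ of $u_f$ remains.
2. This remainder fills the machines $V_{f,B}$ in increasing order, because each of them ranks $u_f$ first. Thus $V_{f,B}$ receives $|B\cap(0,R_f]|$ of it.
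3. Job $v_{f,B}$ fills the rest of $V_{f,B}$, so an amount $|B\cap(0,R_f]|$ of $v_{f,B}$ remains. We say that this amount is *offered* to the woman, and that the part she does not hold is *refused*.
4. If $f^+$ exists, then everything refused on $f$ is on $U_{f^+}$. Indeed, at most one unit is refused, and $U_{f^+}$ ranks $u_{f^+}$ last.

Let $R^+_f$ be the total amount refused on $f$. By item 4, we have $R^+_f=R_{f^+}$ whenever $f^+$ exists.

A woman with spare capacity refuses nothing, and we set her cutoffs to $0$. For any other woman, the worst job that she holds determines a marginal tier and a band $(a,b]$. She holds nothing of a lower tier, or of a lower band in the marginal tier. By stability she refuses nothing of a higher tier, or of a higher band in the marginal tier. Thus $R_f^+=R_f$ below the marginal tier and $R_f^+=0$ above it, while within it
$$\min\{R_f,a\}\le R^+_f\le\min\{R_f,b\}.$$
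Set $r_f=1$ below the marginal tier, $r_f=0$ above it, and $r_f=\max\{a,R_f^+\}\in[a,b]$ within it.

In every case, $R_f^+=\min\{R_f,r_f\}$. By induction along each bid list, the particles that reach $f$ under $r$ have priorities in $(0,R_f]$, and those that occupy $f$ have priorities in $(R_f^+,R_f]$. The loads under $r$ therefore equal the loads in the allocation, and (E1)–(E3) hold. ∎
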